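# The Critical Risk of Feasible Policy Iteration: A Sharp Computational Threshold for Safety Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many safe reinforcement learning (RL) algorithms compare an on-policy safety critic with a threshold $p$ and maximize value over the actions that pass. Feasible policy iteration (FPI) justifies this scheme for deterministic systems and a zero threshold. We determine what stationary policies can achieve efficiently when the system is stochastic and the threshold is positive. For every discount factor $\gamma$, the answer changes at the critical risk
$$q^*=\frac{p}{1-\gamma+\gamma p}.$$
At risk $q^*$, a myopic algorithm that ignores the safety critic matches the optimal safe value and leaves no critic-approved improvement, in polynomial time. At every risk strictly between $p$ and $q^*$, approximating the optimal safe value is NP-hard. In the same range, even finding a policy with no significant critic-approved improvement is PPAD-complete, although one with risk $p$ always exists. This second result holds even if risk is only measured on average over the initial states. For $\gamma=0.99$ and $p=0.1$, the values used in the FPI experiments, $q^*\approx0.917$.

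## I. Introduction

Applying RL to a physical system requires a policy that earns reward while keeping its chance of violating a constraint small. A common design learns two critics of the current policy, one for value and one for risk. The actor then moves toward the most valuable action whose risk is below a threshold.

Yang et al. [1] give this design a dynamic programming foundation. Their algorithm, FPI, alternates policy evaluation, region identification and region-wise policy improvement. In a finite deterministic Markov decision process (MDP) with a zero threshold, it converges monotonically to an optimal safe policy. Their practical algorithm uses a positive threshold $p$. Such a threshold is also what stochastic systems call for, since zero risk may rule out every useful action.

With noise and a positive threshold, an action that passes the test at one state can raise the risk at earlier states. Those states may have to abandon their actions, and monotonicity is lost. One might hope to repair this by damping, by randomization, or by a safety margin that tests actions at $p$ but tolerates a final risk of $2p$ or $5p$. Is there any such repair that gives stochastic safe RL an efficient policy iteration?

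We answer this question by finding the exact margin required. Consider the myopic rule that only limits the probability of a violation in the *next step* to $p$. Its long-term risk is at most
$$q^*=p\sum_{t\ge0}\big(\gamma(1-p)\big)^t=\frac{p}{1-\gamma+\gamma p}.\tag{1}$$
We prove that this bound is the limit of efficient computation for both goals of FPI: optimizing value, and reaching a fixed point of policy improvement.

1. At risk $q^*$, ordinary policy iteration meets both goals (Theorem IV.1).
2. Below $q^*$, approximating the best value of a policy with risk $p$ is NP-hard (Theorem V.1).
3. Below $q^*$, reaching even an approximate fixed point is PPAD-complete, and hence as hard as computing a Nash equilibrium (Theorem V.2). This is our main result.
4. Below $q^*$, a deterministic fixed point need not exist (Theorem V.3).

The lower bounds hold with a known model, exact critics, and a perfectly safe action in every state.

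## II. Related Work

### A. Safety critic methods

Geibel and Wysotzki [2] study RL with a statewise bound on the probability of failure. Thresholded safety critics are used to filter actions in safety Q-functions for RL [3], recovery RL [4] and conservative safety critics [5]. Feasible actor-critic [6] enforces a threshold through statewise multipliers, and the practical version of FPI [1] uses an interior point method.

Haviv [7] observes that constrained MDPs can violate Bellman's principle. Lee et al. [8] show that thresholded policy iteration can oscillate. These examples expose the difficulty, but leave open whether another algorithm or a wider margin avoids it.

### B. Complexity results

The closest result is due to Gan and Mandal [9]. They prove that optimizing over stationary policies under statewise constraints is NP-hard, even with some sufficiently small constant error in value and in the constraints. Theorem V.1 extends hardness to the whole range of constraint errors up to the point where the problem becomes easy. Theorem V.2 concerns a local problem that always has a solution, and does not follow from the hardness of optimization. History-dependent policies behave differently and can be optimized approximately in polynomial time [9], [10].

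Stationary equilibria of general-sum stochastic games are PPAD-hard [11], [12]. In those reductions, a player's choice can be forced in either direction. Here a wide margin leaves the algorithm free to take or refuse any action of intermediate risk, so a different mechanism is needed.

We reduce from Pure-Circuit [13] and Label Cover [14], [15]. Our sparse selector is related to the approximate Sperner problem of Gao et al. [16]. Their hardness result uses exponentially fine precision, whereas we need inverse-polynomial precision. Simulating circuits with subtraction by the maxima and averages of an MDP is an idea used by Balaji et al. [17].

## III. Problem Formulation

### A. Markov decision process with state constraints

Let $\mathcal X$ be a finite set of states that satisfy the constraint, and let $\mathcal U(x)$ be finite action sets. Action $u$ at state $x$ earns $r(x,u)\in[0,1]$ and has three kinds of outcome:

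- With probability $c(x,u)$, the constraint is violated and the episode ends.
- With probability $P(x'|x,u)$, the system moves to $x'\in\mathcal X$.
- With the remaining probability, the episode ends safely.

Every state has an action $\mathsf{stop}$ with $r=c=0$ and $P=0$. Thus the maximum feasible region is all of $\mathcal X$.

All input data are rational, including an initial distribution $\mu$. The constants $\gamma,p\in(0,1)$ and the tolerated risk $q$ are fixed rationals. Policies are stationary and may be randomized. The two critics of a policy $\pi$ are defined by
$$
\begin{aligned}
Q^\pi(x,u)&=r(x,u)+\gamma\sum_{x'}P(x'|x,u)V^\pi(x'),& V^\pi(x)&=\sum_u\pi(u|x)Q^\pi(x,u),\\
G^\pi(x,u)&=c(x,u)+\gamma\sum_{x'}P(x'|x,u)F^\pi(x'),& F^\pi(x)&=\sum_u\pi(u|x)G^\pi(x,u).
\end{aligned}
$$
The *risk* $F^\pi(x)\in[0,1]$ is the expectation of $\gamma^T$, where $T$ is the index of the violating step and $T=\infty$ if there is none. Up to a one-step shift, it is the expected constraint decay function of [1].

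We write $V^\pi(\mu)$ and $F^\pi(\mu)$ for averages under $\mu$. We also write $H=1/(1-\gamma)$ and $(t)_+=\max\{t,0\}$.

### B. Feasibility under a positive threshold

**Definition III.1 (Safe policy).** A policy $\pi$ is *$q$-safe* if $F^\pi(x)\le q$ for all $x$. An action $u$ is *certified* at $x$ under $\pi$ if $G^\pi(x,u)<p$.

**Definition III.2 (Stable policy).** A policy $\pi$ is *$\varepsilon$-stable* if
$$V^\pi(x)\ge Q^\pi(x,u)-\varepsilon\quad\text{for every }x\text{ and every }u\text{ certified at }x.$$

Stability only asks that no certified action be an improvement. It does not prohibit uncertified actions or prescribe an update rule. The following examples show why it covers the fixed points of several methods.

**Example III.1 (Thresholded FPI).** Suppose $\pi$ maximizes $Q^\pi$ over the certified actions at each state. Then it is $0$-stable and $p$-safe. If the maximization may also include any selection of actions with $G^\pi\le q$, where $q\ge p$, then it is $0$-stable and $q$-safe.

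**Example III.2 (Statewise multipliers).** Suppose $\pi$ is $p$-safe and maximizes $Q^\pi-\lambda(x)G^\pi$, where $\lambda(x)\ge0$ and $\lambda(x)(F^\pi(x)-p)=0$. For a certified action,
$$Q^\pi(x,u)-V^\pi(x)\le\lambda(x)\big(G^\pi(x,u)-p\big)\le0.$$
Hence $\pi$ is $0$-stable.

**Example III.3 (Interior point method).** Suppose $\pi$ maximizes $Q^\pi+t^{-1}\log(p-G^\pi)$ over the certified actions. Then it is $p$-safe. For any certification threshold $p'<p$, it is $\varepsilon$-stable with $\varepsilon=t^{-1}\log\frac{p}{p-p'}$.

### C. Objectives of safe reinforcement learning

We consider a global objective and a local one. Both allow the algorithm a risk $q\ge p$.

- **Optimization.** Find a $q$-safe policy with $V^\pi(\mu)\ge\mathrm{OPT}-\varepsilon$, where $\mathrm{OPT}$ is the largest value under $\mu$ of a $p$-safe policy.
- **Stabilization.** Find an $\varepsilon$-stable policy with $F^\pi(\mu)\le q$.

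Stabilization constrains only the average risk. A lower bound for it therefore also applies to statewise safety.

## IV. Myopic Policy Iteration and Existence of Stable Policies

### A. Myopic policy iteration

Let $\mathcal A(x)$ be the set of distributions $d$ on $\mathcal U(x)$ with $\sum_ud(u)c(x,u)\le p$. Each vertex of this polytope mixes at most two actions, so there are at most $|\mathcal U(x)|^2$ vertices. *Myopic policy iteration* is ordinary policy iteration with these vertices as its actions.

**Theorem IV.1 (Tractability at the critical risk).** Myopic policy iteration runs in polynomial time. Its output $\hat\pi$ is $q^*$-safe and $0$-stable, and $V^{\hat\pi}\ge V^\pi$ for every $p$-safe policy $\pi$.

*Proof.* For fixed $\gamma$, policy iteration finds an optimal policy in polynomial time [18]. Since $c\le G^\pi$, every $p$-safe policy uses only distributions in $\mathcal A(x)$. This gives $V^{\hat\pi}\ge V^\pi$.

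For the same reason, every action certified under $\hat\pi$ belongs to $\mathcal A(x)$ as a point mass. The Bellman optimality equation therefore gives $0$-stability.

Finally, let $M=\max_xF^{\hat\pi}(x)\le1$, and let $\bar c\le p$ be the one-step violation probability at a maximizing state. Then
$$M\le\bar c+\gamma(1-\bar c)M\le p+\gamma(1-p)M,$$
so $M\le q^*$. ∎

### B. Existence of stable policies

Stability itself does not require any risk above $p$.

**Proposition IV.1.** Every MDP of Section III has a $p$-safe, $0$-stable policy. For $q>p$ and input $\varepsilon>0$, finding a $q$-safe, $\varepsilon$-stable policy is in PPAD.

*Proof.* Assume $\varepsilon\le1$. Put $L=(H+1)/(q-p)$ and $S^\pi=Q^\pi-L(G^\pi-p)_+$. Let $\Phi(\pi)$ be the statewise Euclidean projection of $\pi+S^\pi$ onto the probability simplex.

The critics solve discounted linear systems. Hence $\Phi$ is computable in polynomial time and has a polynomially bounded Lipschitz constant. Finding $\pi$ with $\|\Phi(\pi)-\pi\|_\infty\le\zeta$ is therefore in PPAD [19].

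At a fixed state, projection gives $\langle\pi+S^\pi-\Phi,\,e_u-\Phi\rangle\le0$ for every unit vector $e_u$. Since $|S^\pi|\le H+L$,
$$S^\pi(x,u)\le\sum_{u'}\pi(u'|x)S^\pi(x,u')+\big(2+|\mathcal U(x)|(H+L)\big)\zeta.$$
Choose $\zeta$ so that the last term is at most $\varepsilon$. For certified $u$, this yields $Q^\pi(x,u)\le V^\pi(x)+\varepsilon$. For $u=\mathsf{stop}$, it yields
$$L\sum_{u'}\pi(u'|x)\big(G^\pi(x,u')-p\big)_+\le H+1,$$
and hence $F^\pi(x)\le q$.

For the first assertion, let $q\downarrow p$ and $\varepsilon\downarrow0$, and take a convergent subsequence of these policies. The critics are continuous in $\pi$, so the limit is $p$-safe. An action certified in the limit is eventually certified along the subsequence, so the limit is $0$-stable. ∎

## V. Hardness Below the Critical Risk

### A. Risk along a chain

Fix $p\le q<q^*$. By (1), we can choose an integer $m\ge2$, and then rationals $\alpha\in(0,p/2)$ and $\delta\in(0,1/m)$ with $1/\delta$ an integer, such that
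$$(1-m\delta)(p-2\alpha)\sum_{\ell=1}^m(1-\delta)^\ell\big(\gamma(1-p)\big)^{\ell-1}>q.\tag{2}$$
These constants depend only on $\gamma,p,q$, and $\delta$ may be taken arbitrarily small.

**Lemma V.1 (Chain risk).** Suppose each of the states $x_1,\dots,x_m$ has an action $\mathsf{go}$ with violation probability at least $p-2\alpha$. Suppose also that $P(x_{\ell+1}|x_\ell,\mathsf{go})=1-p$ for $\ell<m$. If $\pi(\mathsf{go}|x_\ell)\ge1-\delta$ for all $\ell$, then $F^\pi(x_1)>q/(1-m\delta)$.

*Proof.* With $F^\pi(x_{m+1})=0$, we have
$$F^\pi(x_\ell)\ge(1-\delta)\big(p-2\alpha+\gamma(1-p)F^\pi(x_{\ell+1})\big).$$
Unroll this inequality and apply (2). ∎

In the constructions below, unspecified rewards and violation probabilities are zero. Unassigned probability ends the episode safely.

### B. Hardness of optimization

A Label Cover instance is a bipartite graph with a relation $R_e\subseteq\Sigma\times\Sigma$ on each edge. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $R_e$. For every $s>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish the following cases [14], [15]: some labeling satisfies all edges, or every labeling satisfies at most a fraction $s$.

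**Theorem V.1 (Hardness of optimization).** For every $p\le q<q^*$, there is a constant $\varepsilon>0$ for which Optimization is NP-hard.

*Proof.* Take $s=1/(2m^2)$. Order $\Sigma$, adding unused labels if necessary so that $|\Sigma|\ge m$. Put
$$K=\binom{|\Sigma|-1}{m-1},\qquad\eta=\frac{\delta}{16K},\qquad\varepsilon=\gamma\eta^{m+1}.$$

For each vertex $i$ and each set of labels $b_1<\dots<b_m$, create a chain of $m$ states. We say that $(i,b_\ell)$ *owns* the state in position $\ell$. At that state, $\mathsf{go}$ earns $\eta^\ell$, violates the constraint with probability $p$, and otherwise advances along the chain or ends it. Each pair $(i,b)$ owns $K$ states.

Also create a state for each edge $e=(i,i')$, with one action for each $(b,b')\in R_e$. This action moves to each of the $2K$ states owned by $(i,b)$ or $(i',b')$. The probability of moving to such a state in position $\ell$ is $\eta^{m-\ell}/(2K)$. Let $\mu$ be uniform on the edge states.

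Suppose a labeling satisfies all edges. Play its label pairs at the edge states, play $\mathsf{go}$ at the states owned by its labels, and stop elsewhere. Each chain has at most one $\mathsf{go}$, so this policy is $p$-safe. Its value is $\gamma\eta^m$. Every solution of Optimization therefore has value at least $\gamma\eta^m(1-\eta)$.

Suppose instead that every labeling satisfies at most a fraction $s$, and let $\pi$ be $q$-safe. Call $b$ *listed* at $i$ if $\pi$ plays $\mathsf{go}$ with probability at least $1-\delta$ at all states owned by $(i,b)$. By Lemma V.1, fewer than $m$ labels are listed at each vertex.

If $R_e$ contains a pair of listed labels, choosing labels at random from the lists satisfies $e$ with probability at least $1/m^2$. Thus at most half of the edges have such a pair.

A chain state $x$ in position $\ell$ satisfies $V^\pi(x)\le\eta^\ell(\pi(\mathsf{go}|x)+2\eta)$. Every edge state therefore has value at most $\gamma\eta^m(1+2\eta)$. An edge state without a listed pair has value at most
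$$\gamma\eta^m\Big(1+2\eta-\frac{\delta}{2K}\Big)=\gamma\eta^m(1-6\eta).$$
Hence $V^\pi(\mu)\le\gamma\eta^m(1-2\eta)$. Evaluating a solution of Optimization distinguishes the two cases. ∎

### C. Sparse selector

Stabilization has no target value, so a policy may refuse any action that is not certified. Our plan is to build many chains and monitor these refusals. If the policy refuses $\mathsf{go}$ somewhere, we make the rest of at least one such chain unattractive. Its downstream risk then disappears, the refused action becomes certified, and stability is contradicted.

This must be done continuously, and it must disturb only a small fraction of the chains. The next lemma supplies a selection rule that has both properties, except at inputs that solve a PPAD-hard problem.

A *circuit* has gates $a+b$, $a-b$, $\max\{a,b\}$ and the constant $1$. Minima and $\operatorname{clip}(t)=\min\{1,(t)_+\}$ have constant depth. Sums or maxima of polynomially many terms have logarithmic depth, as does multiplication by a polynomially bounded integer.

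A Pure-Circuit instance has $n$ nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$. If its input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [13].

**Lemma V.2 (Sparse selector).** Let $d\ge1$ be a fixed integer with $(29/32)^d\le\delta$. From a Pure-Circuit instance, one can construct in polynomial time a circuit $k:\mathbb R^N\to\mathbb R^N$ of depth $O(\log n)$ with these properties.

(a) If $\max_jz_j\ge1$, then some $j$ has $z_j\ge2^{-d}$ and $k_j(z)\ge1$.

(b) If $z$ is rational and more than $\delta N$ coordinates of $k(z)$ are positive, then a solution of the instance can be computed from $z$ in polynomial time.

*Proof.* Define $\phi:\mathbb R^n\to[0,1]^n$ as follows. The output coordinate of a NOR gate with inputs $i,i'$ is $\operatorname{clip}(4-5\max\{y_i,y_{i'}\})$. The output coordinates of a PURIFY gate with input $i$ are $\operatorname{clip}(5y_i-1)$ and $\operatorname{clip}(5y_i-3)$.

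Call $y$ *solving* if $\|y-\phi(y)\|_\infty\le1/5$. Decode coordinates at most $1/5$ as $0$, coordinates at least $4/5$ as $1$, and the others as $\bot$. A solving vector then satisfies every gate. In particular, the first PURIFY output decodes to $1$ when $y_i\ge2/5$, and the second decodes to $0$ when $y_i\le3/5$.

*One round of selection.* Construct a list $v_1,\dots,v_B\in\{-1,1\}^n$ of polynomial length whose uniform distribution has unbiased, four-wise independent coordinates [20]. By appending all negatives, we may assume that this distribution is symmetric. For $z\in\mathbb R^B$, put
$$w_j=\operatorname{clip}(2z_j-1),\qquad y=5n\sum_jw_jv_j,\qquad g=y-\phi(y),$$
$$k^{(1)}_j(z)=20\langle v_j,g\rangle+2.$$
Since $\phi_i(y)\in[0,1]$,
$$\sum_jw_j\langle v_j,g\rangle=\frac1{5n}\sum_ig_i\big(g_i+\phi_i(y)\big)\ge-\frac1{20}.$$
If $\max_jz_j\ge1$, then $\sum_jw_j\ge1$. Hence some $j$ with $w_j>0$ has $\langle v_j,g\rangle\ge-1/20$. For this index, $z_j\ge1/2$ and $k^{(1)}_j(z)\ge1$.

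Now suppose that $y$ is not solving, so $\|g\|_2>1/5$. For uniform $j$, the variable $Z=\langle v_j,g\rangle$ has $\mathbb EZ^2=\|g\|_2^2$ and $\mathbb EZ^4\le3\|g\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr\big(|Z|\ge\|g\|_2/2\big)\ge3/16.$$
By symmetry, $\Pr(Z<-1/10)\ge3/32$. Thus at most a fraction $29/32$ of the coordinates of $k^{(1)}(z)$ are positive.

*Amplification.* Given $k^{(h)}$ on $\mathbb R^{B^h}$, split $z\in\mathbb R^{B^{h+1}}$ into blocks $z^1,\dots,z^B$. Define
$$\bar z_i=\max_j\min\{2^hz^i_j,\;k^{(h)}_j(z^i)\},\qquad k^{(h+1)}_{(i,j)}(z)=\min\{2k^{(h)}_j(z^i),\;k^{(1)}_i(\bar z)\}.$$
If $\max z\ge1$, induction gives $\max\bar z\ge1$. The one-round argument supplies $i$ with $\bar z_i\ge1/2$ and $k^{(1)}_i(\bar z)\ge1$. An index $j$ attaining $\bar z_i$ then has $z^i_j\ge2^{-h-1}$ and $k^{(h+1)}_{(i,j)}(z)\ge1$.

Take $k=k^{(d)}$ and $N=B^d$. Property (a) follows, and the circuit has polynomial size and logarithmic depth because $d$ is fixed.

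If none of the vectors $y$ formed while evaluating $k(z)$ is solving, induction shows that at most a fraction $(29/32)^d$ of its coordinates are positive. Inspecting these polynomially many vectors proves (b). ∎

### D. Computing with state-value functions

We next make the value function of every stable policy evaluate a prescribed circuit. Fix $\nu=\min\{p/2,1/(4m)\}$.

**Definition V.1 (Relay and signal).** A *relay* is a state at which every action has $c=0$ and $\sum_{x'}P(x'|x,u)\le\nu$. A *signal* of scale $\theta\in(0,1]$ is a pair $s=(s^+,s^-)$ of relays. Its *reading* under $\pi$ is
$$[s]=\frac{V^\pi(s^+)-V^\pi(s^-)}{\theta}.$$

At a relay, $G^\pi\le\nu<p$ under every policy, so all actions are certified. Every $\varepsilon$-stable policy therefore satisfies
$$F^\pi(x)\le\nu,\qquad\max_uQ^\pi(x,u)-\varepsilon\le V^\pi(x)\le\max_uQ^\pi(x,u).\tag{3}$$
Since all values are nonnegative, $\mathsf{stop}$ does not increase the maximum.

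**Lemma V.3 (Circuit simulation).** Given a circuit of depth $D$ and input signals of common scale $\theta$, one can add polynomially many relays, each with at most three actions, to obtain output signals of scale $\theta'=\theta(\gamma\nu/2)^D$. In any MDP containing these states, and under any $\varepsilon$-stable policy, the output readings are within $2\varepsilon/\theta'$ of the circuit evaluated at the input readings.

*Proof.* Arrange the circuit in layers by inserting copy gates $\max\{a,a\}$. Give layer $i$ the scale $\vartheta_i=\theta(\gamma\nu/2)^i$. Write $(x,x')$ for an action that moves to each of $x,x'$ with probability $\nu/2$, adding the probabilities if they coincide. For a gate with input signals $s,t$, give the two output relays the following actions in addition to $\mathsf{stop}$.

| Gate | Positive relay | Negative relay |
|---|---|---|
| sum | $(s^+,t^+)$ | $(s^-,t^-)$ |
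| difference | $(s^+,t^-)$ | $(s^-,t^+)$ |
| maximum | $(s^+,t^-)$ and $(s^-,t^+)$ | $(s^-,t^-)$ |
| constant $1$ | earn $\vartheta_i$ and end | none |

By (3), a reading in layer $i$ differs by at most $\varepsilon/\vartheta_i$ from its gate applied to the preceding readings. The accumulated errors thus satisfy $e_0=0$ and $e_i\le2e_{i-1}+\varepsilon/\vartheta_i$. Since $\vartheta_i\le\vartheta_{i-1}/4$, induction gives $e_i\le2\varepsilon/\vartheta_i$. ∎

The proof uses only the local relations (3). It therefore remains valid when the inputs depend on the outputs through other states of the MDP.

### E. Hardness of stabilization

**Theorem V.2 (Hardness of stabilization).** For every $p<q<q^*$, Stabilization is PPAD-complete. Hardness holds with at most three actions per state and with $\varepsilon$ inverse-polynomial in the number of states.

*Proof.* Membership follows from Proposition IV.1. For hardness, take a Pure-Circuit instance and its selector $k$ on $\mathbb R^N$.

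*Construction.* Create states $x_{j,\ell}$ for $1\le j\le N$ and $1\le\ell\le m$. Let $\mu$ be uniform on the states $x_{j,1}$. A move to $x_{j,m+1}$ means that the episode ends safely.

Each $x_{j,\ell}$ has a control signal $s_{j,\ell}$ of scale $\theta_\ell$, constructed below. Besides $\mathsf{stop}$, it has two actions with zero reward and the following outcome probabilities.

| Action | Violation | $x_{j,\ell+1}$ | $s^+_{j,\ell}$ | $s^-_{j,\ell}$ |
|---|---|---|---|---|
| $\mathsf{go}$ | $p-2\alpha$ | $1-p$ | $\alpha$ | $0$ |
| $\mathsf{skip}$ | $0$ | $1-p$ | $0$ | $\alpha$ |

For a policy $\pi$, write $a_{j,\ell}=[s_{j,\ell}]$. Then
$$Q^\pi(x_{j,\ell},\mathsf{go})-Q^\pi(x_{j,\ell},\mathsf{skip})=\gamma\alpha\theta_\ell\,a_{j,\ell}.\tag{4}$$
Define the normalized regret for not playing $\mathsf{go}$ by
$$\rho_{j,\ell}=\frac{Q^\pi(x_{j,\ell},\mathsf{go})-V^\pi(x_{j,\ell})}{\gamma\alpha\theta_\ell}.$$
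The action $\mathsf{stop}$ is never more valuable than $\mathsf{skip}$. Hence
$$\rho_{j,\ell}\ge\big(1-\pi(\mathsf{go}|x_{j,\ell})\big)\,a_{j,\ell}.\tag{5}$$

Let $s_{j,1}$ be a constant-$1$ signal of scale $\theta_1=1$. For $\ell<m$, create signals $t_{j,\ell}$ and $\tilde s_{j,\ell}$ of scale $\gamma^2\nu\alpha\theta_\ell$. Each of their relays has one action besides $\mathsf{stop}$:

- $t^+_{j,\ell}$ has transition probabilities $\gamma\nu P(\cdot|x_{j,\ell},\mathsf{go})$.
- $t^-_{j,\ell}$ moves to $x_{j,\ell}$ with probability $\nu$.
- $\tilde s^\pm_{j,\ell}$ moves to $s^\pm_{j,\ell}$ with probability $\gamma\nu\alpha$.

Under an $\varepsilon$-stable policy, (3) shows that their readings are within $\varepsilon/(\gamma^2\nu\alpha\theta_\ell)$ of $\rho_{j,\ell}$ and $a_{j,\ell}$, respectively.

Put $z^\ell_j=(4/\delta)[t_{j,\ell}]$. Apply Lemma V.3 to the circuit with outputs
$$\min\{[\tilde s_{j,\ell}],\;1-2k_j(z^\ell)\},\qquad1\le j\le N.$$
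Let $s_{j,\ell+1}$ be its output signals, and let $\theta_{\ell+1}$ be their scale. Finally, set
$$\xi=\min\Big\{\frac{\alpha}{8m},\frac{\delta\,2^{-d}}{32}\Big\},\qquad\varepsilon=\frac{\gamma\alpha\theta_m\xi}{3}.$$
There are $m-1$ circuits, each of depth $O(\log n)$. The construction therefore takes polynomial time, and $\varepsilon\ge n^{-O(1)}$.

Let $\pi$ be $\varepsilon$-stable. The error bounds above give $a_{j,1}\ge1-\xi$ and, for $\ell<m$,
$$\Big|\frac\delta4z^\ell_j-\rho_{j,\ell}\Big|\le\xi,\qquad\big|a_{j,\ell+1}-\min\{a_{j,\ell},\,1-2k_j(z^\ell)\}\big|\le\xi.\tag{6}$$

*Step 1: If $\ell=m$, or if $\ell<m$ and $k_j(z^\ell)\ge1$, then $\rho_{j,\ell}\le\xi$.*

By (6), $a_{j,i}\le-1+m\xi\le-1/2$ for $\ell<i\le m$. We show by backward induction that
$$F^\pi(x_{j,i})\le\frac{(m+1-i)\alpha}{2m}\qquad(\ell<i\le m+1).\tag{7}$$
The case $i=m+1$ is trivial. If (7) holds at $i+1$, then
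$$G^\pi(x_{j,i},\mathsf{skip})\le\alpha/2+\alpha\nu<p,$$
so $\mathsf{skip}$ is certified. Stability and (4) give $\pi(\mathsf{go}|x_{j,i})\,\gamma\alpha\theta_i/2\le\varepsilon$. Thus $\pi(\mathsf{go}|x_{j,i})\le2\xi\le\alpha/(4m)$, and
$$F^\pi(x_{j,i})\le\pi(\mathsf{go}|x_{j,i})+\alpha\nu+F^\pi(x_{j,i+1})\le\frac{\alpha}{2m}+F^\pi(x_{j,i+1}).$$
This proves (7). Consequently,
$$G^\pi(x_{j,\ell},\mathsf{go})\le p-2\alpha+\alpha/2+\alpha\nu<p.$$
The action $\mathsf{go}$ is therefore certified, and stability gives $\rho_{j,\ell}\le\varepsilon/(\gamma\alpha\theta_\ell)\le\xi$.

*Step 2: Every regret satisfies $\rho_{j,\ell}\le\delta/2$.*

For $\ell=m$, this follows from Step 1. Let $\ell<m$, and suppose that $\max_jz^\ell_j\ge1$. Lemma V.2(a) gives an index with $z^\ell_j\ge2^{-d}$ and $k_j(z^\ell)\ge1$. But Step 1 and (6) then give $z^\ell_j\le8\xi/\delta<2^{-d}$, a contradiction.

Hence all $z^\ell_j<1$, and (6) gives $\rho_{j,\ell}\le\delta/4+\xi\le\delta/2$.

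*Step 3: If $F^\pi(\mu)\le q$, then $\pi$ yields a Pure-Circuit solution.*

Suppose that, for every $\ell<m$, at most $\delta N$ coordinates of $k(z^\ell)$ are positive. Then at least $(1-m\delta)N$ indices $j$ have $k_j(z^\ell)\le0$ for all $\ell<m$.

For each such $j$, (6) gives $a_{j,\ell}\ge1-m\xi\ge1/2$ at every position. By (5) and Step 2, $\pi(\mathsf{go}|x_{j,\ell})\ge1-\delta$ along the whole chain. Lemma V.1 gives $F^\pi(x_{j,1})>q/(1-m\delta)$. Averaging gives $F^\pi(\mu)>q$, a contradiction.

Thus some $z^\ell$ meets the hypothesis of Lemma V.2(b). All the vectors $z^\ell$ can be computed exactly from the rational policy $\pi$ by policy evaluation. We obtain a Pure-Circuit solution in polynomial time. ∎

The proof also describes the feasible region. Unless a stable policy solves the embedded instance, its risk exceeds $q$ on all but a fraction $m\delta$ of the initial states. This fraction can be any positive constant, although the maximum feasible region is the whole state space.

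For deterministic policies, which are the class analyzed in [1], the obstruction needs no complexity assumption.

**Theorem V.3 (Nonexistence of deterministic fixed points).** For every $p\le q<q^*$, there are an MDP, an initial state $x_1$ and an $\varepsilon>0$ such that every deterministic $\varepsilon$-stable policy has $F^\pi(x_1)>q$.

*Proof.* Use the preceding construction with $N=1$, $d=0$ and $k(z)=z$, and drop the index $j$. Property (a) of Lemma V.2 holds, so Steps 1 and 2 apply.

We prove by induction that $a_\ell\ge1-8\xi/\delta-\ell\xi$. This bound is at least $1/2$, and it holds for $\ell=1$. Whenever it holds, (5) and Step 2 give $\pi(\mathsf{go}|x_\ell)\ge1-\delta>0$. Since $\pi$ is deterministic, it plays $\mathsf{go}$, and $\rho_\ell=0$.

For $\ell<m$, (6) now gives $z^\ell\le4\xi/\delta$ and
$$a_{\ell+1}\ge\min\{a_\ell,\,1-8\xi/\delta\}-\xi.$$
This completes the induction. The policy plays $\mathsf{go}$ throughout the chain, and Lemma V.1 applies. ∎

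## VI. Practical Implications

Unless every problem in PPAD is solvable in polynomial time, no algorithm polynomial in the model size and $1/\varepsilon$ can guarantee stability with a risk below $q^*$. This rules out a general efficient convergence guarantee for each rule in Examples III.1–III.3. For the interior point method, apply the theorem with a threshold $p'$ close enough to $p$ that its critical risk exceeds $p$. Theorem V.3 further shows that deterministic thresholded FPI can fail to converge from every initial policy.

Sample-based algorithms are covered under the corresponding assumption for randomized computation, because a known model can be simulated. Better critics do not help, since the critics here are exact.

Equation (1) also gives the margin needed in the worst case. To guarantee both stability and a target risk $q$ efficiently, the certification threshold must satisfy
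$$p\le\frac{(1-\gamma)q}{1-\gamma q}.$$
For $\gamma=0.99$ and $q=0.1$, this means $p\le1/901$. At such a threshold, the myopic rule already suffices.

These conclusions have three limits. First, they are worst-case statements, and the exponents in the reductions depend on $\gamma,p,q$. Second, they concern stationary policies, and memory can restore tractability [9], [10]. Third, Theorem V.2 does not apply to methods that deliberately forgo certified improvements, such as a Lagrangian method with one global multiplier. We also leave open whether Theorem V.2 holds for a constant $\varepsilon$.

## VII. Conclusion

We have located the exact computational boundary for extending FPI to stochastic systems with a positive threshold. At risk $q^*=p/(1-\gamma+\gamma p)$, myopic policy iteration is stable and matches the best safe value. Between $p$ and $q^*$, optimization is NP-hard, stabilization is PPAD-complete, and deterministic stable policies may not exist. Under standard complexity assumptions, an on-policy safety critic therefore gives no better efficient worst-case guarantee for either objective than a one-step safety check.
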